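# Tight Bounds on the Number of Parameters Needed to Eliminate Spurious Local Minima in Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a rank-1 matrix through the factorization $xx^T$ produces no spurious local minima when the restricted isometry constant satisfies $\delta<1/2$, and this threshold is sharp. We determine how far it can be raised by changing the parametrization. Write $\kappa=(1+\delta)/(1-\delta)$. For an $n\times n$ ground truth of rank $r$, the overparameterized factorization $XX^T$ is known to need on the order of $nr\kappa^2$ parameters. We prove that, for large $\kappa$ and $n\ge r\kappa^2$, the optimal number is $\Theta(nr\kappa\log\kappa)$. The lower bound covers every polynomial parametrization of bounded degree with closed image, under arbitrary constraints. It is attained by a factorization whose singular values are forced to decay. We also show that no unconstrained polynomial parametrization with $n+o(n)$ parameters, of any degree, excludes spurious second-order critical points beyond $\delta=1/2+o(1)$.

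## 1 Introduction

In low-rank matrix recovery, we observe $b=\mathcal A(M^\star)$, where $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ is a known linear map and $M^\star\succeq0$ is an unknown matrix of rank $r$. Following Burer and Monteiro (2003), one usually picks a search rank $k\ge r$ and applies local search to

$$
\underset{X\in\mathbb R^{n\times k}}{\text{minimize}}\quad \tfrac12\|\mathcal A(XX^T)-b\|^2. \tag{1}
$$

This uses $nk$ variables instead of $n^2$, but it can create spurious local minima. Bhojanapalli et al. (2016) and Ge et al. (2017) ruled these out when $\mathcal A$ is close to an isometry on low-rank matrices.

**Definition 1 (Restricted isometry property).** Let $0\le\delta<1$. The map $\mathcal A$ satisfies $(\delta,q)$-RIP if
$$(1-\delta)\|Y\|_F^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|_F^2$$
whenever $\operatorname{rank}Y\le q$. We call the case $q=n$ *full* $\delta$-RIP. Throughout, $\kappa=(1+\delta)/(1-\delta)$.

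Zhang, Sojoudi and Lavaei (2019) found the sharp threshold $\delta<1/2$ for $k=r=1$. Their method was later extended to all ranks.

**Theorem 2 (Zhang, 2021, 2022).** Let $\mathcal A$ satisfy $(\delta,k+r)$-RIP with $k\ge r$ and $k>r(\kappa-1)^2/4$. Then every second-order critical point of (1) satisfies $XX^T=M^\star$.

This condition is also sharp; see Zhang (2021) and McRae and Zhang (2026). Within problem (1), going far beyond $\delta=1/2$ therefore costs about $nr\kappa^2/4$ parameters.

The counterexamples behind these results are built for the particular map $X\mapsto XX^T$. They leave open whether another map, perhaps one that outputs matrices of full rank, could tolerate every $\delta<1$ with only $O(nr)$ parameters. In this paper, we show that no polynomial map of bounded degree can. We also show that (1) is not optimal: the correct dependence on $\kappa$ is $\kappa\log\kappa$.

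## 2 Main Results

We consider the following class of alternatives to (1).

**Definition 3 (Benign model).** A *model* with $p$ parameters and degree $D\ge1$ consists of a nonempty set $\Theta\subseteq\mathbb R^p$ and a polynomial map $\varphi:\mathbb R^p\to\mathbb R^{n\times n}$ of degree at most $D$, such that $\varphi(\Theta)$ is closed. Its recovery problem is

$$
\underset{\theta\in\Theta}{\text{minimize}}\quad f(\theta)=\tfrac12\|\mathcal A(\varphi(\theta)-M^\star)\|^2. \tag{2}
$$

The model is *$(\delta,r)$-benign* if every local minimum of (2) satisfies $\varphi(\theta)=M^\star$, for every $\mathcal A$ with full $\delta$-RIP and every $M^\star\succeq0$ of rank $r$.

A model may be designed with knowledge of $n$, $r$ and $\delta$, and the set $\Theta$ needs no regularity. Examples include $XX^T$, $UV^T$, deep products $W_1\cdots W_D$, and $XX^T+tI$. Closedness prevents a model from avoiding local minima merely because descent runs off the edge of its domain.

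**Theorem 4 (Lower bound).** There are absolute constants $c_0,\kappa_0>0$ such that the following holds. If $\kappa\ge\kappa_0$ and $n\ge2r\kappa$, then every $(\delta,r)$-benign model of degree $D$ has
$$
p\ \ge\ \frac{c_0}{\log(2D)}\; nr\kappa\,\log\min\Big\{\kappa,\ \frac{n}{r\kappa}\Big\}.
$$

A smaller model thus has a true spurious local minimum, even under the strongest form of RIP.

For the matching construction, set
$$
K=\lfloor16\kappa r\rfloor+1,\qquad k=2r+K+K\lceil\log_2(4\kappa)\rceil. \tag{3}
$$
Second-order criticality under constraints is defined in Section 4.2. Every local minimum has this property.

**Theorem 5 (Global guarantee).** Let $n\ge k$, let $\varphi(X)=XX^T$, and let
$$
\Theta=\Big\{X\in\mathbb R^{n\times k}:\ \sum_{i>j}\sigma_i(X)^2\le K\sigma_j(X)^2\ \text{ for all } r<j<k\Big\},
$$
where $\sigma_1\ge\dots\ge\sigma_k$ are the singular values. If $\mathcal A$ satisfies $(\delta,k+r)$-RIP and $M^\star\succeq0$ has rank at most $r$, then
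$$
X\text{ is a second-order critical point of (2)}\iff XX^T=M^\star.
$$

Together, the two theorems determine the optimal order.

**Corollary 6.** Fix $D\ge2$. For all sufficiently large $\kappa$, all $r\ge1$ and all $n\ge r\kappa^2$, the smallest number of parameters in a $(\delta,r)$-benign model of degree $D$ is $\Theta(nr\kappa\log\kappa)$.

In the rank-1 case, it suffices to fix the ratios of the column norms. Away from the origin, the domain is then smooth: it is a product of spheres with one common scale.

**Theorem 7 (Smooth rank-1 model).** Let $r=1$ in (3). Put $w_1=\dots=w_K=1$ and $w_j=(w_1+\dots+w_{j-1})/K$ for $j>K$. Then Theorem 5 remains true for
$$
\Theta=\big\{[x_1,\dots,x_k]\in\mathbb R^{n\times k}:\ \|x_1\|^2/w_1=\dots=\|x_k\|^2/w_k\big\}.
$$

Our last result concerns models with barely more than $n$ parameters. For these, the constant $1/2$ itself is an obstruction.

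**Theorem 8 (Persistence of the threshold 1/2).** Let $n\ge2$, and let $\varphi:\mathbb R^p\to\mathbb R^{n\times n}$ be a polynomial map of any degree whose image contains $xx^T$ for every $x\in\mathbb R^n$. Suppose that
$$
\xi=\frac{p(p+3)-(n+1)^2}{n^2-1}<1,\qquad\text{and put}\qquad\delta=\frac{2+3\xi}{4+\xi}.
$$
Then there are a rank-1 matrix $M^\star\succeq0$ and a map $\mathcal A$ with full $\delta$-RIP such that (2), with $\Theta=\mathbb R^p$, has a second-order critical point with $\varphi(\theta)\ne M^\star$.

If $p/n\to\rho\in[1,\sqrt2)$, this value of $\delta$ tends to $(3\rho^2-1)/(\rho^2+3)$, which equals $1/2$ at $\rho=1$.

## 3 Related work

### 3.1 Sharp thresholds for the standard factorization

The counterexample at $\delta=1/2$ is due to Zhang et al. (2018). Zhang, Sojoudi and Lavaei (2019) proved it optimal by fixing a spurious point and optimizing over the quadratic form $\|\mathcal A(\cdot)\|^2$. We borrow the idea of treating this form as the variable, and Theorem 8 perturbs their example.

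The closest work is Theorem 2 and its extension by McRae and Zhang (2026), who show that a nuclear norm penalty leaves the quadratic dependence on $\kappa$ unchanged. Our proof of Theorem 5 includes a standard step from this literature: testing the Hessian along the weakest singular direction, as in Ha et al. (2020).

### 3.2 Other parametrizations

Levin et al. (2025) study how parametrizations of a given set affect its local minima and critical points. Here the set itself is free, and we ask how large it must be. Waldspurger and Waters (2020) prove lower bounds on the search rank for factorized semidefinite programs. Rank bounds do not imply Theorem 4, because a model with few parameters can output matrices of full rank. The tensor lifting of Ma et al. (2023) also changes the loss, so it lies outside Definition 3.

### 3.3 Dependence on the condition number in algorithms

Liu and Barber (2020) establish limits for a class of thresholding operators. Axiotis and Sviridenko (2021, 2022) give algorithms whose working rank is linear in $\kappa$, with a further dependence on the target accuracy. Lin et al. (2026) give a conditional computational barrier at linear dependence for sparse least squares. These results concern algorithms. Theorem 4 concerns the landscape and needs no complexity assumption.

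### 3.4 Origins of the technique

The connection between spurious minima and disconnected sublevel sets is well known; see, for example, Venturi et al. (2019). Our lower bound uses steps resembling those of Frank and Wolfe (1956), and controls their error as in the approachability argument of Blackwell (1956). Counting sign patterns to bound the number of parameters goes back to Warren (1968).

## 4 Preliminaries

### 4.1 Notation

From here on, $\|\cdot\|$ is the Euclidean norm on vectors and the Frobenius norm on matrices, with inner product $\langle\cdot,\cdot\rangle$. We write $\mu=1-\delta$ and $L=1+\delta$, so that $\kappa=L/\mu$.

### 4.2 Local optimality

A point $\theta\in\Theta$ is *second-order critical* if
$$\tfrac{d}{dt}f(\theta(t))\big|_{t=0}=0,\qquad \tfrac{d^2}{dt^2}f(\theta(t))\big|_{t=0}\ge0$$
for every $C^2$ curve in $\Theta$ defined around $t=0$ with $\theta(0)=\theta$. On $\mathbb R^p$ or a smooth manifold, this is the usual notion.

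For $\varphi(X)=XX^T$, write $M=XX^T$ and $E=M-M^\star$, and let $G$ be the symmetric part of $\mathcal A^T\mathcal A(E)$. Along a curve,
$$
\dot f=\langle G,\dot M\rangle,\qquad \ddot f=\langle G,\ddot M\rangle+\|\mathcal A(\dot M)\|^2. \tag{4}
$$

### 4.3 Benign sets

Call a quadratic form $Q$ on $\mathbb R^{n\times n}$ *admissible* if there is $a>0$ such that $a\|Y\|^2\le Q(Y)\le\kappa a\|Y\|^2$ for all $Y$. Such a form is a positive multiple of $\|\mathcal A(\cdot)\|^2$ for some $\mathcal A$ with full $\delta$-RIP.

Call a nonempty closed set $S\subseteq\mathbb R^{n\times n}$ *benign* if, for every admissible $Q$ and every $Z\succeq0$ of rank $r$, each local minimum of $Q(\cdot-Z)$ on $S$ equals $Z$. We use three observations.

- The image of a $(\delta,r)$-benign model is benign. Indeed, by continuity, every preimage of a local minimum is a local minimum.
- If $S$ is benign, then so is $\alpha S$ for every $\alpha>0$.
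- A benign set contains every $Z\succeq0$ of rank $r$, because $Q(\cdot-Z)$ attains its minimum on $S$. Being closed, it also contains $0$.

### 4.4 Sign patterns

**Lemma 9 (Warren, 1968; in this form, Alon, 1995).** Given $N\ge p$ real polynomials of degree at most $D$ in $p$ variables, their vector of signs in $\{-1,0,1\}^N$ takes at most $(8eDN/p)^p$ values.

## 5 Main idea: A benign set must be large

For an arbitrary model, we have no candidate spurious point around which to build a counterexample. Instead, we assume that the model is benign and apply a sequence of recovery problems to it. Each problem forces the image to contain one more matrix. The outcome is that, up to scaling and a small error, the image is closed under adding positive semidefinite matrices of rank proportional to $\kappa r$.

In this section, $S$ is a benign set and $\mathcal C=\bigcup_{\alpha>0}\alpha S$.

**Theorem 10 (Approximate closure under addition).** Let $\ell\ge1$ be an integer, let $0<\epsilon\le1$, and suppose that $\kappa\ge1296\,\ell/\epsilon^2$. Let $M\in\mathcal C$, and let $T\succeq0$ have rank $\ell r$ and satisfy $\|M\|\le10\sqrt\ell\,\|T\|$. Then there is a matrix $R$ with
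$$M+T+R\in\mathcal C,\qquad\|R\|\le\epsilon\|T\|.$$

Each application stores on the order of $nr\kappa$ bits in a point of $\mathcal C$. Since $T$ may be smaller than $M$ by a factor of order $\sqrt\kappa$, we can do this at on the order of $\log\kappa$ scales. We first carry out this count, and then prove Theorem 10.

### 5.1 Proof of Theorem 4

Let $S=\varphi(\Theta)$, and set
$$
\epsilon=\tfrac1{30},\qquad \ell=\lfloor\kappa\epsilon^2/1296\rfloor,\qquad h=\ell r,\qquad d=\lfloor n/2\rfloor.
$$
Choose $\kappa_0$ so large that $\ell\ge\max\{10,\sqrt\kappa\}$. Note that $d/(2h)\ge n/(r\kappa)\ge2$. Let $J$ be the number of integers $j\ge0$ with $4^j\le\min\{\ell,d/(2h)\}$. Then
$$
J\ge\tfrac14\log_2\min\{\kappa,n/(r\kappa)\},\qquad Jh\le4^{J-1}h\le d/2. \tag{5}
$$

Call a matrix $\Omega\in\{\pm1\}^{h\times d}$ *good* if its rows satisfy $\sum_{a\ne b}\langle\omega_a,\omega_b\rangle^2\le hd^2$. For uniformly random $\Omega$, this sum has mean $h(h-1)d\le hd^2/2$. By Markov's inequality, at least half of all sign matrices are good.

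**Encoding.** Fix good matrices $\Omega_0,\dots,\Omega_{J-1}$. Let $B(Y)$ denote the block of $Y$ in rows $1,\dots,d$ and columns $d+1,\dots,2d$. Starting from $M_0=0$, we construct $M_1,\dots,M_J\in\mathcal C$ and disjoint sets $I_0,\dots,I_{J-1}\subseteq\{1,\dots,d\}$.

In round $j$, let $I_j$ consist of the $h$ unused rows on which $B(M_j)$ has the smallest norms. Index the rows $\omega_a$ of $\Omega_j$ by $a\in I_j$ in increasing order, and define
$$
v_a=e_a+\frac1{\sqrt d}\sum_{i=1}^d\omega_{a,i}\,e_{d+i},\qquad T_j=2^{-j}\sum_{a\in I_j}v_av_a^T.
$$
The vectors $v_a$ are linearly independent, so $T_j$ has rank $h$. Since $\Omega_j$ is good,
$$4h\cdot4^{-j}\le\|T_j\|^2\le5h\cdot4^{-j}.$$
Put $\rho=\epsilon\sqrt{5h}$. Theorem 10 gives
$$
M_{j+1}=M_j+T_j+R_j\in\mathcal C,\qquad\|R_j\|\le2^{-j}\rho.
$$
Its hypothesis holds by induction, because $\|M_j\|\le2(1+\epsilon)\sqrt{5h}\le5\sqrt h$, whereas $4^j\le\ell$ gives $10\sqrt\ell\,\|T_j\|\ge20\sqrt h$.

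**Decoding.** On the rows $I_j$, the block $B(T_j)$ equals $2^{-j}\Omega_j/\sqrt d$, and $B(T_i)$ vanishes for $i\ne j$. The rest of $B(M_J)$ on these rows comes from the errors $R_i$.

On the rows unused before round $j$, the block $B(M_j)$ equals $B(\sum_{i<j}R_i)$, which has norm at most $2\rho$. There are at least $d/2$ such rows. By the choice of $I_j$, the errors with $i<j$ therefore contribute norm at most
$$2\rho\sqrt{2h/d}\le2\rho\,2^{-j}.$$
The errors with $i\ge j$ also contribute at most $2\rho\,2^{-j}$. Hence the squared error on the rows $I_j$ is at most $16\rho^24^{-j}$.

Each entry whose sign differs from the corresponding entry of $\Omega_j$ accounts for squared error at least $4^{-j}/d$. The number of such entries is thus at most
$$16\rho^2d=80\epsilon^2hd<hd/10.$$

**Counting.** Let $N=Jhd$. There are at least $2^{N-J}\ge2^{0.99N}$ sequences of good matrices. There are at most $2^{dJ}\le2^{0.1N}$ sequences of row sets. So one sequence of row sets is shared by at least $2^{0.89N}$ sequences of good matrices.

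These row sets specify $N$ matrix entries. A given sign vector on those entries is within Hamming distance $N/10$ of at most $\sum_{i\le N/10}\binom Ni\le2^{0.47N}$ sequences. The points of $\mathcal C$ therefore realize at least $2^{2N/5}$ sign vectors on these entries. Positive scaling preserves signs, so the same is true of $S$.

If $p\le N$, then Lemma 9 with $u=N/p$ gives $2u/5\le\log_2(8eDu)$. Since $\log_2u\le u/5+3/2$, it follows that $u\le5\log_2(64D)$. Whether or not $p\le N$, we obtain
$$p\ge\frac{Jhd}{5\log_2(64D)}.$$
Now use (5), together with the fact that $hd$ is at least an absolute constant times $nr\kappa$. ∎

### 5.2 Technical lemmas

On a benign set, any intermediate level between a point and the ground truth can be reached without increasing the loss.

**Lemma 11.** Let $Q$ be admissible, let $Z\succeq0$ have rank $r$, and let $M\in S$. If $\chi$ is a continuous function with $\chi(Z)<\beta\le\chi(M)$, then some $Y\in S$ satisfies $\chi(Y)=\beta$ and $Q(Y-Z)\le Q(M-Z)$.

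*Proof.* Let $Y$ minimize $Q(\cdot-Z)$ over the closed set $S\cap\{\chi\ge\beta\}$, which contains $M$ but not $Z$. If $\chi(Y)>\beta$, then $Y\ne Z$ would be a local minimum on $S$. Hence $\chi(Y)=\beta$. ∎

Next, we tilt the loss so that the error of a new step cannot align with the error $R$ accumulated so far.

**Lemma 12.** Let $1\le c\le\kappa/9$. Let $M\in\mathcal C$, let $P\succeq0$ have rank $r$, and let $R$ be any matrix. If $s\ge\max\{\|M\|,\|P\|,\sqrt c\,\|R\|\}$, then there is $\Delta$ such that
$$
M+P+\Delta\in\mathcal C,\qquad\|R+\Delta\|^2\le\|R\|^2+12s\|P\|/c.
$$

*Proof.* Replacing $S$ by a positive multiple, we may assume $M\in S$. Set
$$\tau=\frac{\|P\|}{2s}\le\frac12,\qquad Z=P/\tau,\qquad E=M-Z.$$
Since $\|Z\|=2s$, we have $s\le\|E\|\le3s$. Let $\hat E=E/\|E\|$, and write $Y_\perp$ for the component of $Y$ orthogonal to $E$. Define
$$
F=\frac{c\,R_\perp}{\|E\|},\qquad Q(Y)=\langle\hat E+F,Y\rangle^2+c\|Y_\perp\|^2.
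$$

We check that $Q$ is admissible. Since $\|F\|^2\le c$, we have $Q(Y)\le(1+2c)\|Y\|^2\le3c\|Y\|^2$. In the other direction, $\|Y_\perp\|^2\le Q(Y)$ and
$$
\langle\hat E,Y\rangle^2\le2\langle\hat E+F,Y\rangle^2+2\langle F,Y_\perp\rangle^2\le2Q(Y).
$$
Thus $Q(Y)\ge\|Y\|^2/3$, and admissibility follows from $9c\le\kappa$.

Apply Lemma 11 with $\chi(Y)=\langle\hat E,Y-Z\rangle$ and $\beta=\|E\|/(1+\tau)$. The resulting $Y\in S$ satisfies
$$
(1+\tau)(Y-Z)=E+\Delta,\qquad\Delta\perp E,\qquad Q(E+\Delta)\le(1+\tau)^2\|E\|^2.
$$
The first identity gives $M+P+\Delta=(1+\tau)Y\in\mathcal C$. Moreover,
$$
Q(E+\Delta)=\big(\|E\|+\langle F,\Delta\rangle\big)^2+c\|\Delta\|^2\ge\|E\|^2+c\big(2\langle R,\Delta\rangle+\|\Delta\|^2\big).
$$
Consequently,
$$c\big(\|R+\Delta\|^2-\|R\|^2\big)\le(2\tau+\tau^2)\|E\|^2\le\tfrac52\tau\cdot9s^2\le12s\|P\|.\qquad∎$$

### 5.3 Proof of Theorem 10

Set $c=144\ell/\epsilon^2\le\kappa/9$ and $s=12\sqrt\ell\,\|T\|$. Split an eigendecomposition of $T$ into mutually orthogonal matrices $P_1,\dots,P_\ell\succeq0$ of rank $r$. Then $\sum_i\|P_i\|\le\sqrt\ell\,\|T\|$.

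Starting from $R_0=0$, we apply Lemma 12 repeatedly to obtain $M_i=M+P_1+\dots+P_i+R_i\in\mathcal C$ with
$$
\|R_i\|^2\le\frac{12s}{c}\sum_{j\le i}\|P_j\|\le\epsilon^2\|T\|^2.
$$
This bound gives $\sqrt c\,\|R_i\|\le s$ and $\|M_i\|\le\|M\|+2\|T\|\le s$. Also, every $\|P_j\|$ is at most $s$. So the lemma applies at each step, and we take $R=R_\ell$. ∎

## 6 Counterexamples near $\delta=1/2$

A model with few extra parameters has few extra first and second derivatives. We choose a ground truth that is nearly orthogonal to all of them.

*Proof of Theorem 8.* A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on $\mathbb R^n$ is $C^2$ on a dense open set (van den Dries, 1998, Chapters 6 and 7). Hence, near some $x\ne0$, there is a $C^2$ map $\theta(y)$ with $\varphi(\theta(y))=yy^T$. After rescaling $\varphi$ and $y$, we may assume $\|x\|=1$.

Let $\mathcal T=\{xu^T+ux^T:u\in\mathbb R^n\}$. At $x$, the composition $D\varphi\circ D\theta$ is a bijection from $\mathbb R^n$ onto $\mathcal T$. So the directions that $D\varphi$ maps into $\mathcal T^\perp$ form a complement to the range of $D\theta$. Let the columns of $W$ be a basis of this complement. Then $(y,t)\mapsto\theta(y)+Wt$ is a local $C^2$ change of coordinates, and $\psi(y,t)=\varphi(\theta(y)+Wt)$ satisfies
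$$\psi(y,0)=yy^T,\qquad\partial_{t_a}\psi(x,0)\perp\mathcal T\quad\text{for all }a.$$

Take all first and second partial derivatives of $\psi$ at $(x,0)$ that involve $t$. Symmetrize them, compress them to $x^\perp$, and let $\mathcal N$ be their span. Then $2\dim\mathcal N\le p(p+3)-n(n+3)$.

For a uniformly random unit vector $v\perp x$ and a symmetric $Y$ supported on $x^\perp$,
$$\mathbb E\langle Y,vv^T\rangle^2=\frac{2\|Y\|^2+(\operatorname{tr}Y)^2}{n^2-1}.$$
Sum this over an orthonormal basis of $\mathcal N$, whose squared traces add up to at most $n-1$. It follows that, for some $v$, the projection $P$ of $vv^T$ onto $\mathcal N$ satisfies
$$\eta:=\|P\|^2\le\frac{2\dim\mathcal N+n-1}{n^2-1}\le\xi.$$

Define
$$
M^\star=2vv^T,\qquad E=xx^T-M^\star,\qquad V=vv^T-P,\qquad B=E+V.
$$
Then $\|V\|\le1$, $\|B\|^2=2+3\eta$ and $\langle B,E\rangle=3+2\eta$. The self-adjoint operator
$$\mathcal H(Y)=Y-\frac{\langle B,Y\rangle}{3+2\eta}\,B$$
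has eigenvalues $1$ and $(1-\eta)/(3+2\eta)>0$, and it satisfies $\mathcal H(E)=-V$. A positive multiple of $\mathcal H$ therefore equals $\mathcal A^T\mathcal A$ for a map with full RIP constant $(2+3\eta)/(4+\eta)\le\delta$.

Since $Vx=0$ and $V\perp\mathcal N$, the gradient of $f$ vanishes at $(x,0)$. Now take a direction $(u,t)$, and let $u_\perp$ be the component of $u$ orthogonal to $x$. The derivative of $\psi$ in this direction is $Y_1+Y_2$, where $Y_1=xu_\perp^T+u_\perp x^T$ and $Y_2\perp Y_1$. Also, $\mathcal H(Y_1)=Y_1$. All second derivatives involving $t$ are orthogonal to $V$. Up to a positive factor, the Hessian form is therefore
$$
\|Y_1\|^2+\langle Y_2,\mathcal H(Y_2)\rangle-2u^TVu\ \ge\ 2\|u_\perp\|^2-2\|u_\perp\|^2=0.
$$
Thus $\theta(x)$ is second-order critical, although $xx^T\ne M^\star$. ∎

## 7 Models that attain the lower bound

We use the notation of (3) and Section 4.2. Suppose, for contradiction, that $X$ is second-order critical and $E\ne0$. Both domains are cones, so scaling $X$ gives $\langle G,M\rangle=0$. Hence
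$$
\mu\|E\|^2\le\|\mathcal A(E)\|^2=\langle G,E\rangle=-\langle G,M^\star\rangle. \tag{6}
$$
In particular, $\gamma:=-\lambda_{\min}(G)$ is positive.

In each model, we show that the constraints can block descent only if $G$ has many eigenvalues of order $-\gamma$. The following lemma then gives the contradiction.

**Lemma 13.** If $\|\mathcal A(E)\|^2\le4r\gamma^2/\mu$, then $G$ has fewer than $K$ eigenvalues that are at most $-\gamma/2$.

*Proof.* Otherwise, let $\Pi$ project onto $K$ such eigenvectors. Then
$$K\gamma/2\le-\langle\mathcal A(E),\mathcal A(\Pi)\rangle\le\|\mathcal A(E)\|\sqrt{LK}.$$
This gives $K\le16\kappa r$, contrary to (3). ∎

The reverse implications in Theorems 5 and 7 are immediate, since a point with $XX^T=M^\star$ is a global minimum. Both domains contain such points.

### 7.1 Proof of Theorem 5

The curve $e^{tW}X$ stays in $\Theta$ for every skew-symmetric $W$. By (4), this gives $GM=MG$. Choose a common orthonormal eigenbasis with
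$$Mu_i=\lambda_iu_i,\qquad Gu_i=g_iu_i,\qquad\lambda_1\ge\dots\ge\lambda_n.$$
Write $X=\sum_{i\le k}\sqrt{\lambda_i}\,u_iy_i^T$ with orthonormal $y_i\in\mathbb R^k$.

For $i\le k$, we can raise $\lambda_i$ by $t^2$ along a smooth curve of factors: replace $\sqrt{\lambda_i}$ by $\sqrt{\lambda_i+t^2}$, or by $t$ if $\lambda_i=0$. We can lower a positive $\lambda_i$ by $t^2$ in the same way. These moves contribute $2g_i$ and $-2g_i$ to $\ddot f$, respectively.

**Step 1: The error is controlled by $\gamma$.** Raising $\lambda_i$ with $i\le r$ affects no constraint, so $g_i\ge0$ for $i\le r$. Let $\Pi$ project onto $u_{r+1},\dots,u_n$. The Eckart–Young theorem gives $\|\Pi M\Pi\|\le\|E\|$, and so $\|\Pi M^\star\Pi\|\le2\|E\|$. By (6),
$$
\mu\|E\|^2\le\|\mathcal A(E)\|^2\le\gamma\operatorname{tr}(\Pi M^\star\Pi)\le2\gamma\sqrt r\,\|E\|.
$$
Therefore $\|E\|\le2\gamma\sqrt r/\mu$, and the hypothesis of Lemma 13 holds.

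**Step 2: The $k$-th eigenvalue is small.** Let $s_j=\sum_{i>j}\lambda_i$. The constraints give $s_{j-1}\ge(1+1/K)s_j$ for $r<j<k$. Hence
$$
K\lambda_{2r}\ge s_{2r}\ge(1+1/K)^{k-K-2r}s_{k-K}\ge4\kappa\cdot K\lambda_k.
$$
Also, $\sqrt r\,\lambda_{2r}\le\|\Pi M\Pi\|\le\|E\|$. Combining these with Step 1 gives $\lambda_k\le\gamma/(2L)$.

**Step 3: Some $i\le k$ has $g_i\le-\gamma/2$.** Choose $a$ with $g_a=-\gamma$. If $a\le k$, we are done. If $a>k$ and $\lambda_k=0$, interchange $u_a$ and $u_k$. Otherwise, replace $u_k$ by $u_k\cos t+u_a\sin t$, which preserves the singular values. By (4),
$$0\le2\lambda_k(-\gamma-g_k)+2L\lambda_k^2.$$
Thus $g_k\le-\gamma+L\lambda_k\le-\gamma/2$.

**Step 4: There are $K$ such indices.** Fix $i$ from Step 3. Call $j$ *active* if $r<j<k$ and $s_j=K\lambda_j>0$.

Consider raising $\lambda_i$ slightly, and possibly lowering one other positive eigenvalue. Only an active constraint can then fail. Indeed, strict inequalities persist. Also, at most one zero eigenvalue becomes positive, so every constraint with $\lambda_j=0$ still has left-hand side zero.

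Since $g_i<0$, raising $\lambda_i$ alone cannot be feasible, so an active index exists. Let $j_0$ be the largest one. Because $s_{j_0}=K\lambda_{j_0}>0$, at least $K$ indices $l>j_0$ have $\lambda_l>0$.

For any such $l\ne i$, raise $\lambda_i$ and lower $\lambda_l$ by $t^2$. For small $t$, the lowered eigenvalue has position at least $l$ after sorting. At every active $j$, therefore, $s_j$ does not increase and $\lambda_j$ does not decrease. The curve is feasible, and (4) gives $g_l\le g_i\le-\gamma/2$.

We have found $K$ eigenvalues of $G$ that are at most $-\gamma/2$. This contradicts Lemma 13. ∎

### 7.2 Proof of Theorem 7

By (6), $M^\star\ne0$, so we may rescale to have $M^\star=zz^T$ with $\|z\|=1$. The origin is not second-order critical, as the curve $x_j(t)=t\sqrt{w_j}\,z$ shows. Thus all columns of $X$ are nonzero.

Move each column $x_j$ along a great circle with velocity $u_j\perp x_j$, and write $U=[u_1,\dots,u_k]$. The first-order condition gives $Gx_j=g_jx_j$ for scalars $g_j$. The second-order condition is
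$$
\|\mathcal A(XU^T+UX^T)\|^2+2\sum_j\big(u_j^TGu_j-g_j\|u_j\|^2\big)\ge0. \tag{7}
$$
Moving only $x_j$ toward a bottom eigenvector of $G$ shows that
$$g_j\le-\gamma+L\|x_j\|^2. \tag{8}$$
(If $g_j=-\gamma$, this is trivial. Otherwise that eigenvector is orthogonal to $x_j$.)

For each value $g$ among the $g_j$, let $M_g=\sum_{i:g_i=g}x_ix_i^T$. These matrices have mutually orthogonal ranges. We claim that
$$g<g_j\quad\Longrightarrow\quad\lambda_{\max}(M_g)\le\|x_j\|^2. \tag{9}$$
Let $q$ be a unit top eigenvector of $M_g$, with eigenvalue $\lambda$. Choose
$$u_j=q,\qquad u_i=-\frac{q^Tx_i}{\lambda}\,x_j\quad\text{when }g_i=g,$$
and set the other velocities to zero. Then $XU^T=x_jq^T-qx_j^T$ is skew-symmetric. So (7) reduces to $(g_j-g)(\|x_j\|^2/\lambda-1)\ge0$, which proves (9).

Since $\sum_jg_j\|x_j\|^2=\langle G,M\rangle=0$, the largest $g_j$ is nonnegative. By (9), $M$ has a unit top eigenvector $u$ in the corresponding eigenspace of $G$. Put $\zeta=1-(u^Tz)^2$. Then $-z^TGz\le\gamma\zeta$. The triangle inequality and the Eckart–Young theorem give
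$$\zeta\le1-(u^Tz)^4\le\|zz^T-\lambda_{\max}(M)uu^T\|^2\le4\|E\|^2.$$
Thus (6) yields $\mu\|E\|^2\le\|\mathcal A(E)\|^2\le\gamma\min\{1,4\|E\|^2\}$. It follows that
$$\gamma\ge\mu/4,\qquad\|E\|\le2\gamma/\mu,\qquad\|\mathcal A(E)\|^2\le4\gamma^2/\mu.$$
In particular, Lemma 13 applies.

By (3), $K\ge17$ and $k+1\le3+K\log_2K\le(K-2)^2$. Hence
$$\operatorname{tr}M\le1+\sqrt{k+1}\,\|E\|\le2K\gamma/\mu.$$
The weights sum to $K(1+1/K)^{k-K}\ge4\kappa K$. So each of the first $K$ columns has squared norm at most $\gamma/(2L)$, and (8) gives $g_j\le-\gamma/2$ for $j\le K$.

Let $j>K$ be the first index with $g_j>-\gamma/2$. It exists because some $g_j$ is nonnegative. The matrix $\sum_{g\le-\gamma/2}M_g$ has trace at least $\sum_{i<j}\|x_i\|^2=K\|x_j\|^2$. By (9), its eigenvalues are at most $\|x_j\|^2$, so its rank is at least $K$. Therefore $G$ has $K$ eigenvalues that are at most $-\gamma/2$, contradicting Lemma 13. ∎

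## 8 Conclusions

The threshold $1/2$ is not an artifact of the map $x\mapsto xx^T$: asymptotically, it limits every unconstrained polynomial parametrization with $n+o(n)$ parameters. As $\delta$ approaches one, and for $n\ge r\kappa^2$, the smallest benign models of bounded degree have $\Theta(nr\kappa\log\kappa)$ parameters. This is smaller than the requirement of the standard factorization by a factor of order $\kappa/\log\kappa$.

The constants have not been optimized. In particular, (3) improves on Theorem 2 only when $\kappa$ is around $10^3$ or larger. Our lower bound concerns the unpenalized least-squares loss and ground truths of unknown norm, and our guarantees give no convergence rate. We do not know whether an unconstrained polynomial model attains the optimal order.
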